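# Private Evolution Converges No Faster for the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private Evolution (PE) generates differentially private (DP) synthetic data by repeatedly varying a population of $n_s$ points and resampling it from noisy nearest-neighbor votes. González, Fanti and Ramdas proved that PE converges in 1-Wasserstein distance at rate $\tilde O(d(n\varepsilon)^{-1/d})$, and proposed looking for accuracy metrics in which the curse of dimensionality disappears. We show that the curse is already present in a single statistic. For every variation API satisfying their contraction hypothesis and every nonconstant smooth statistic, PE has worst-case bias of order $n_s^{-1/d}$ once sampling sufficiently dominates their error bound. This holds even without noise, from any initialization, and after arbitrarily many iterations. With their hyperparameters and a population smaller by a polylogarithmic factor, the worst-case error is $\tilde\Theta((n\varepsilon)^{-1/d})$ for one coordinate of the mean, and likewise for the Fréchet distance, the sliced Wasserstein distance and Gaussian MMD. For isotropic APIs in high dimension, the lower bound holds with an absolute constant: the mean can be off by a constant fraction of the diameter unless the population is exponential in $d$. We complement these results with lower bounds for coarse variations and for large noise.

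## 1 Introduction

Differentially private synthetic data lets analysts use their existing tools without further access to sensitive records. Private Evolution, introduced by Lin *et al.* [9], produces such data using only calls to a public generator.

PE maintains a population of synthetic points. In each iteration, a variation API proposes modifications of these points and every sensitive record votes for the closest proposal. The next population is sampled from a privatized histogram of the votes.

González, Fanti and Ramdas [6] gave the first worst-case convergence theorem for this procedure. On $n$ records in dimension $d$, it has 1-Wasserstein error $\tilde O(d(n\varepsilon)^{-1/d})$. The bound is informative only when $n$ is exponential in $d$. They attribute this to the metric, in which private algorithms are known to be slow [2], and suggest studying other metrics. There is much to gain: PE is commonly evaluated by the Fréchet inception distance (FID), which involves only two moments, and moments can be estimated privately from polynomially many records.

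We prove that changing the metric does not improve the exponent. The statement below summarizes Theorems 2 and 3.

**Theorem 1** (Bias of PE (Informal)). *Run PE to convergence in the unit ball of $\mathbb R^d$, with $n_s$ synthetic points and $v$ variations of each. Suppose that the privacy noise and the resolution of the API are small relative to the sampling error.*

1. *For every nonconstant smooth $f$ there is a dataset on which, for every contracting API, the synthetic average of $f$ has bias $\tilde\Omega(n_s^{-1/d}/v^2)$.*
2. *For large $d$ there is a dataset on which, for every isotropic contracting API, the synthetic mean has bias at least $c\,n_s^{-1/d}$, where $c>0$ is an absolute constant.*

The cause is that PE adapts. It keeps synthetic points close to frequent records, while resampling keeps removing those close to rare records. Rare records then vote in the direction of their frequent neighbors, and a dataset can align all these errors.

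**Contributions**

- We show that the contraction hypothesis under which [6] proves convergence also forces a bias of the same order on every nonconstant smooth statistic (Theorem 2). This identifies the exponent of PE in several weak metrics (Corollary 1 and Section 5).
- For isotropic APIs, including the Gaussian API of [6, 9], we remove all logarithmic and dimensional losses (Theorem 3). With $n_s\le 2^d$, PE does not estimate the mean to a small constant accuracy.
- For the Gaussian API, we show that coarser variations and larger noise also produce bias (Section 4.3). In particular, the curse of dimensionality holds for the mean under the exact hyperparameters of [6].

## 2 Preliminaries

**Definition 1** (Differential privacy [5]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for every event $E$ whenever $S$ and $S'$ differ in one record.

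**Definition 2** (Bias). If an algorithm run on $S$ produces datasets $S_0,S_1,\dots$, its bias at time $t$ is
$$\mathrm{bias}_t(S)=\|\mathrm{mean}(S)-\mathbb E\,\mathrm{mean}(S_t)\|.$$

By Jensen's inequality, the bias is a lower bound on the expected error of the mean. Pooling independent runs does not reduce it.

**Notation.** The domain $\Omega$ is the closed Euclidean unit ball of $\mathbb R^d$, and $\Pi$ is the projection onto it. $B(x,R)$ is a closed ball. Datasets are multisets, $\mu_S$ is the empirical distribution of $S$, and $\mu(f)=\int f\,d\mu$. For signed measures, $\mathrm{BL}(\mu,\nu)$ is the supremum of $\mu(f)-\nu(f)$ over 1-Lipschitz $f:\Omega\to[-2,2]$. For probability measures it equals the 1-Wasserstein distance $W_1$ [13]. Throughout,
$$r=n_s^{-1/d},\qquad m=vn_s.$$
The positive constants $c,C$ may differ between statements.

## 3 Background: The Algorithm and Its Known Guarantees

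We study the algorithm of [6], leaving the post-processing of the histogram open.

**Algorithm 1** (Private Evolution). Given $S\in\Omega^n$ and an initial population $S_0\in\Omega^{n_s}$, do the following for $t=1,\dots,T$, and return $S_T$.

1. Form the multiset of candidates $V_t=\bigcup_{z\in S_{t-1}}\mathrm{Var}(z)$, using fresh randomness in each call.
2. Each record $x$ votes for a nearest candidate $u_t(x)$. Let $\hat\mu_t=\frac1n\sum_{x\in S}\delta_{u_t(x)}$.
3. Let $\tilde\mu_t=\hat\mu_t+Z$, where $Z\sim\mathcal N(0,\sigma^2I_{|V_t|})$.
4. Convert $\tilde\mu_t$ into a probability measure $\mu'_t$ on $V_t$.
5. Let $S_t$ consist of $n_s$ independent samples from $\mu'_t$.

In [6], Step 4 is *BL projection*: $\mu'_t$ minimizes $\mathrm{BL}(\tilde\mu_t,\cdot)$. In [9] it is *thresholding*: entries below some $H\ge0$ are set to zero and the rest are normalized. If no entry remains, we allow any $\mu'_t$.

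We say that Steps 3 and 4 have *selection error* $\xi$ if $\mathbb E\,W_1(\hat\mu_t,\mu'_t)\le\xi$ for every $t$. The following estimate is routine and is proved in Appendix C.

**Lemma 1.** *Suppose $|V_t|\le m$. Thresholding has selection error $2m(\sigma+H)$. For $d\ge3$, BL projection has selection error $C\sigma m^{1-1/d}$, with $C$ absolute.*

**Definition 3** (Contracting API [6, Appendix G]). Let $\gamma\in(0,1)$. We call $\mathrm{Var}$ a *$(\gamma,v,\alpha)$-API* if $z\in\mathrm{Var}(z)\subset\Omega$, $|\mathrm{Var}(z)|\le v$, and
$$\mathbb E\,\mathrm{dist}(x,\mathrm{Var}(z))\le(1-\gamma)\|x-z\|\quad\text{for all }x,z\in\Omega\text{ with }\|x-z\|>\alpha.$$

We call the API *isotropic* if every variation other than $z$ has the form $\Pi(z+\zeta)$, where the *step* $\zeta$ has a rotation-invariant law.

The *Gaussian API* with resolution $\alpha\in(0,1]$ returns $z$ and uses two independent steps $\mathcal N(0,b_j^2I_d)$ for each $j=1,\dots,\lceil\log_2(2/\alpha)\rceil$, where
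$$b_j=\frac{\alpha2^{j-1}}{\sqrt\pi\,\kappa},\qquad \kappa=(\sqrt d+\log2)^2+\log2\in[d,4d].$$
It is an isotropic $(\gamma,v,\alpha)$-API with $\gamma=1/(8\pi\kappa)$ and $v=2\lceil\log_2(2/\alpha)\rceil+1$. This is Case 2 in the proof of the first lemma of [6, Appendix E.1].

**The known upper bound.** For $d\ge3$ and any $(\gamma,v,\alpha)$-API, the argument of [6, Appendices E and G] gives
$$\mathbb E\,W_1(\mu_S,\mu_{S_T})\le 2e^{-\gamma T}+\frac{\alpha+\xi+Cr}{\gamma}.\tag{1}$$
The term $Cr$ is the sampling error. The rate in the introduction, together with $(\varepsilon,\delta)$-DP, is obtained with the Gaussian API, BL projection, $n_s=\sigma^{-1}v^{1/d-1}$, and
$$T=\left\lceil\frac1\gamma\log\left(\gamma\Big(\frac{n\varepsilon}{4\sqrt{\log(1/\delta)}}\Big)^{1/d}\right)\right\rceil,\qquad \sigma=\frac{4\sqrt{T\log(1.25/\delta)}}{n\varepsilon},\qquad\alpha=2\sigma^{1/d}.\tag{2}$$

**Why a faster rate looks plausible.** For a fixed bounded statistic, Step 5 contributes only $O(n_s^{-1/2})$ and Step 3 only $O(\sigma\sqrt m)$. Voting may move each record by about $r$, but one expects these moves to cancel. For independent candidates they do cancel to first order, under regularity conditions [1, 12]. For an optimal quantizer they preserve the mean exactly [11].

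## 4 Bias of Private Evolution

### 4.1 Bias under any contracting API

**Main Result: Bias of PE.** Our first theorem shows that the sampling term in (1) appears in every nonconstant smooth statistic. A sketch follows the statement, and Appendix B contains the complete proof.

**Theorem 2** (Bias of PE). *Let $f:\Omega\to\mathbb R$ be nonconstant and 1-Lipschitz, with $\beta$-Lipschitz gradient. There are constants $c,C$ depending only on $f$, and absolute when $f=\langle e,\cdot\rangle$ for a unit vector $e$, with the following property. Given $\gamma$ and $v$, let*
$$L=C\log(2v/\gamma),\qquad M=vL,\qquad\eta=\frac{c\,n_s^{-1/d}}{M^2}.$$
*Suppose $L\le n_s\le n/(CM^2)$ and $\beta M^3r\le c$. Then there is a dataset $S\in\Omega^n$ such that*
$$\mu_S(f)-\mathbb E\,\mu_{S_T}(f)\ge\eta$$
*for every $(\gamma,v,\alpha)$-API, initialization, selection error $\xi$ and horizon $T$ satisfying $\max\{\alpha,\ \xi/\gamma,\ e^{-\gamma T}\}\le\eta$.*

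For linear $f$ we have $\beta=0$, so the condition involving $\beta$ is void. Under the hypotheses of the theorem, (1) bounds the $W_1$ error by $O(r/\gamma)$. The bias of one prescribed statistic is therefore within a factor $O(M^2/\gamma)$ of the guarantee for all Lipschitz statistics together.

One dataset works for all APIs with the given parameters, and the initialization may depend on that dataset. The theorem also holds at $\sigma=0$. Privacy enters only by limiting the size of the population.

*Proof sketch.* We place $K\approx n_s/L$ heavy records, called *anchors*, at mutual distance of order $K^{-1/d}$. Each is frequent enough to be resampled in almost every iteration. Contraction then keeps a candidate very close to a typical anchor.

From each anchor $a$ we lay a *ramp* of lighter records along a segment $a+se$, $0\le s\le h$. Here $e$ is the direction of $\nabla f(a)$, $h$ is of order $K^{-1/d}$, and the ramp has density $2(h-s)/h^2$. Let $Q(s)=\mathrm{dist}(a+se,V_T)^2$. The vote at $s$ lags behind its record by $Q'(s)/2$ in direction $e$, so the average lag is
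$$\int_0^h\frac{h-s}{h^2}\,Q'(s)\,ds=\frac1{h^2}\int_0^hQ(s)\,ds-\frac{Q(0)}h.\tag{3}$$
The last term is small because the anchor has a nearby candidate. A typical ramp has only $O(M)$ candidates near it, so the integral term is $\Omega(h/M^2)$ wherever they lie. All ramps therefore err in the same direction. ∎

**Corollary 1** (Tight rate). *Fix $d\ge3$, $\varepsilon,\delta\in(0,1)$ and $f$ as in Theorem 2. Run PE with the Gaussian API, BL projection, the parameters (2), and any population size*
$$\log^{4d}n\le n_s\le\sigma^{-1}\log^{-3d}n.$$
*For all large $n$, some dataset has $\mu_S(f)-\mathbb E\,\mu_{S_T}(f)\ge\sigma^{1/d}$. At the upper end of the range, every dataset has $\mathbb E\,W_1(\mu_S,\mu_{S_T})=O(\sigma^{1/d}\log^3n)$.*

### 4.2 Constant bias in high dimension

The factor $M^{-2}$ allows for an API that places all of its variations on the ramps. Isotropic steps in high dimension cannot do this, and a second construction removes the factor.

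**Theorem 3** (Isotropic APIs). *There are absolute constants $c,d_0$ such that, for $d\ge d_0$ and $d\le n_s\le n$, some dataset $S\in\Omega^n$ satisfies*
$$\mathrm{bias}_T(S)\ge c\,n_s^{-1/d}$$
*for every initialization and every isotropic $(\gamma,v,\alpha)$-API, provided that*
$$\gamma\ge d^{-2},\quad v\le e^{\sqrt d},\quad\alpha\le cr,\quad\xi\le\gamma r/\sqrt d,\quad T\ge d+\gamma^{-1}\log(d/r).$$
*In particular, the bias is at least $c/2$ if $n_s\le2^d$.*

For the Gaussian API and large $d$, Lemma 1 gives the condition on $\xi$ when $m\sigma\le d^{-2}$ under BL projection, and when $m(\sigma+H)\le rd^{-2}$ under thresholding. The population chosen in [6] has $m\sigma=v^{1/d}\le2$. Dividing it by $2d^2$ meets our condition and changes $r$ by a factor $1+o(1)$.

For comparison, the Gaussian mechanism [5] estimates the mean with error $O(\sqrt{d\log(1.25/\delta)}/(n\varepsilon))$.

*Proof sketch.* Each anchor $a$ now has one *satellite* $a+he$, with the same direction $e$ for all anchors. Both have mass of order $(\log d)/n_s$, with different constants. In one iteration, an anchor is missed by resampling with probability at most $d^{-3}$, and a satellite with probability at least $d^{-1/20}$.

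The anchor has time to recover between misses. The satellite does not, because an isotropic step is almost orthogonal to $e$. Its lineage dies before moving far from the anchor. Thus a constant fraction of the data votes $\Omega(h)$ too low in direction $e$. Appendix B gives the details. ∎

### 4.3 Beyond fine resolution and small noise

Theorems 2 and 3 require $\alpha$ and $\xi$ to be small. For the algorithm of [6], we now show that leaving this regime creates other biases. The next two propositions use $n$ copies of one point on the boundary of $\Omega$. All constants in this subsection are absolute, and the proofs are in Appendix C.

**Proposition 1** (Coarse resolution). *Let $d\ge3$. With the Gaussian API, any rule in Step 4, and a data-independent initialization, some dataset has*
$$\mathrm{bias}_T(S)\ge\frac{c\,\alpha^2}{d}\,(mT)^{-2/(d-1)}.$$

Under the exact hyperparameters of [6], including their $n_s$, this bound is $\tilde\Omega((n\varepsilon)^{-4/(d-1)})$ for fixed $d$.

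**Proposition 2** (Large noise). *Let $d\ge d_0$, $n_s\ge d$ and $m\le e^{cd}$. With the Gaussian API and BL projection, there is a dataset such that, for every initialization and $T\ge1$,*
$$\max\{\mathrm{bias}_{T-1}(S),\mathrm{bias}_T(S)\}\ge\frac{c\min\{1,m\sigma\}}{dv}.$$

Together with Theorem 3, these give a bound that assumes no relation between $\alpha$, $n_s$ and $\sigma$.

**Theorem 4** (Arbitrary tuning). *Let $d\ge d_0$. Run PE with the Gaussian API, BL projection, a data-independent initialization, and any*
$$\alpha\in[2^{-d},1],\qquad n_s\ge d,\qquad\sigma\ge1/n,\qquad T\ge Cd\log d.$$
*If the total number of candidates $mT$ is at most $e^{cd}$, then on some dataset one of the last two iterates has bias at least $c\,d^{-4}$.*

This bound does not decrease with $n$. To bring the worst-case bias of both final iterates below a fixed inverse polynomial in $d$, PE must generate exponentially many candidates.

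## 5 Connections to Other Accuracy Metrics

The lower bounds transfer to any metric that controls one nonconstant smooth statistic. Write $\Delta=\mathrm{mean}(S)-\mathrm{mean}(S_T)$.

**Fréchet distance.** FID, computed in the space where voting takes place, is $\|\Delta\|^2$ plus a nonnegative covariance term. The Fréchet distance is its square root. Under Theorem 3, the expected FID is at least an absolute constant when $n_s\le2^d$. Under Corollary 1, the expected Fréchet distance is at least $\sigma^{1/d}$. Appendix C proves a matching upper bound, up to logarithms, at the upper end of the range.

**Sliced Wasserstein distance.** This is the average of $W_1$ over one-dimensional projections. It is at most $W_1$ and at least $\|\Delta\|\,\mathbb E|\theta_1|$, for $\theta$ uniform on the sphere. At the upper end of the range in Corollary 1, the worst-case error of PE is therefore $\tilde\Theta((n\varepsilon)^{-1/d})$. The minimax rate is $\tilde\Theta((n\varepsilon)^{-(d+1)/(2d)})$ [4].

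**Maximum mean discrepancy (MMD).** For a fixed Gaussian kernel $k$, MMD is $O(W_1)$ and is at least the error on $f=k(0,\cdot)$. The rate of PE is again $\tilde\Theta((n\varepsilon)^{-1/d})$, while the minimax rate is $\tilde\Theta((n\varepsilon)^{-1})$ [4].

The size of the output does not explain these gaps. Drawing $n_s$ samples costs only $O(n_s^{-1/2})$ in each of the last two metrics.

## 6 Conclusion

The exponent $1/d$ in the convergence theorem for PE persists when Wasserstein distance is replaced by a single smooth statistic. It comes from the interaction of voting, contraction and resampling, and is present without any privacy noise.

**Limitations and future work.** The sharp exponent is proved for populations slightly smaller than the one chosen in [6]. For their exact choice, we prove only the weaker bound $\tilde\Omega((n\varepsilon)^{-4/(d-1)})$. Our bounds leave open very short runs, rank-based selection, and the combination of fine resolution, large noise and exponentially large populations. The constants in Theorem 3 are not optimized, and the $d_0$ given by its proof is very large. Finally, the results concern the output of PE itself. Adding a moment-matching step such as that of [4] is a natural way to try to remove the bias.

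## A Related work

*Private evolution.* Lin *et al.* [9] analyzed PE when each record is repeated many times, and [6] removed this assumption. McMillan, Talwar and Zhou [10] replace $d$ in the exponent by the doubling dimension of the generator's support. They also give the negative result closest to ours: ranking or subsampling can drop a cluster of a well-separated dataset, causing a large coverage error. The loss of rare types under resampling, known in population genetics as drift, also drives Theorem 3. In our setting the API can always return to a lost region, the population may be exponentially large, and the losses are shown to accumulate in one prescribed statistic. We know of no earlier lower bound exhibiting a curse of dimensionality for PE on a fixed statistic.

*Theory of DP synthetic data.* The Wasserstein exponent $1/d$ is optimal [2, 7]. That lower bound uses the whole class of Lipschitz functions and says nothing about the mean. Ding, He and Zhu obtain faster minimax rates for smooth queries [3], and for MMD and sliced distances [4]. Our results separate PE from these algorithms.

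*Nearest neighbors and random search.* The bias of nearest-neighbor matching to an independent sample is studied in [1, 12]. In PE the candidates adapt to the voters, and our lower bounds exploit that adaptation. The derivative of the squared distance used in (3) is standard in quantization [11]. The near-orthogonality of isotropic steps to a fixed direction underlies earlier lower bounds for evolution strategies [8]. Lemma 3 adapts the recursion of [6], and Lemma 1 is a version of the chaining bounds in [6, 7].

## B Proofs of the main results

Both proofs use the following realization of Step 5. Fix an optimal coupling of $\hat\mu_t$ and $\mu'_t$. To generate a member $Y$ of $S_t$, draw a uniform record $X$ of $S$, called its *sponsor*. Then draw $Y$ from the coupling, conditionally on its first coordinate being $u_t(X)$.

This produces independent samples from $\mu'_t$. The sponsors of iteration $t$ are independent of each other and of everything generated earlier, including $V_t$ and $\mu'_t$. Moreover,
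$$\mathbb E\|Y-u_t(X)\|\le\xi.\tag{4}$$
Given anchors $a_1,\dots,a_K$, we write
$$\rho_{k,t}=\mathrm{dist}(a_k,V_t),\qquad\bar\rho_t=\frac1K\sum_k\rho_{k,t},\qquad\Psi_t=\frac1K\sum_k\mathbb E(\rho_{k,t}-\alpha)_+.$$
Thus $\mathbb E\bar\rho_t\le\alpha+\Psi_t$. The auxiliary lemmata are stated and proved in Section B.1.

**Proof of Theorem 2.** Choose $x_0$, $R$ and $\lambda>0$ such that $B(x_0,2R)\subset\Omega$ and $\|\nabla f\|\ge\lambda$ on $B(x_0,R)$. If $f=\langle e,\cdot\rangle$, take $x_0=0$, $R=1/2$ and $\lambda=1$. Set
$$K=\lfloor n_s/L\rfloor,\qquad\ell=RK^{-1/d},\qquad h=\ell/4,\qquad J=\lfloor n/(4K)\rfloor.$$
Take the anchors of Lemma 2 in $B(x_0,R)$. For each anchor, put the $J$ ramp points of Lemma 4 into $S$. These points have total mass $w=JK/n\in[1/8,1/4]$. Divide the remaining records among the anchors as evenly as possible. Each anchor receives between $n/(2K)$ and $2n/K$ of them.

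Let $N_k$ be the number of candidates in $V_T$ at distance less than $2h$ from $a_k$, or $1$ if there are none. These open balls are disjoint, so the average of the $N_k$ is at most $1+m/K\le3M$. By convexity, the average of $N_k^{-2}$ is at least $1/(9M^2)$.

Apply Lemma 4 to each ramp, and use $f(a_k)-f(u_T(a_k))\ge-\rho_{k,T}$ for the other records. This gives, for every realization of $V_T$,
$$\mu_S(f)-\hat\mu_T(f)\ge A-3\bar\rho_T-\frac h{4J}-\frac54\beta h^2,\qquad A=\frac{\lambda h}{2304M^2}.$$
Since $f$ is 1-Lipschitz, $\mathbb E\mu_{S_T}(f)\le\mathbb E\hat\mu_T(f)+\xi$. Lemma 3 and the hypotheses on $\alpha,\xi,T$ now yield
$$\mu_S(f)-\mathbb E\mu_{S_T}(f)\ge A-16\eta-\frac{18K^{-1/d}e^{-L/2}}\gamma-\frac h{4J}-\frac54\beta h^2.\tag{5}$$

Choosing $C$ large and then $c$ small, depending only on $\lambda$ and $R$, makes each of the last three terms at most $A/8$:

- The ratio of the first to $A$ is $O\big(v^2L^2e^{-L/2}/(\gamma\lambda R)\big)$. Since $L^2e^{-L/4}\le9$, for $C\ge8$ we have $v^2L^2e^{-L/2}/\gamma\le9(2v/\gamma)^{2-C/4}\le9\cdot2^{2-C/4}$.
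- For the second, $J\ge n/(8K)\ge CM^2/8$.
- For the third, $h\le(2L)^{1/d}r/8\le Mr$, so $\beta h\le c/M^2$.

Finally, $h\ge Rr/4$, so $5A/8\ge17\eta$ for small $c$. The right side of (5) is then at least $\eta$. ∎

**Proof of Theorem 3.** All asymptotics are as $d\to\infty$, uniformly in the other parameters. Put $c=1/(2\cdot10^6)$ and
$$L=6\log d,\quad K=\lfloor n_s/L\rfloor,\quad\ell=\tfrac12K^{-1/d},\quad h=\frac\ell{120},\quad\tau=\lceil d^{1/10}\rceil,\quad\theta=d^{-1/5}.$$
For large $d$ we have $L\le n_s/K\le2L$ and $r/240\le h\le r/120$.

*The dataset.* Take the anchors of Lemma 2 in $B(0,1/2)$ and fix a unit vector $e$. Include each satellite $y_k=a_k+he$ exactly $\lfloor n/(500K)\rfloor$ times. Divide the other records among the anchors as evenly as possible. Since $n/K\ge L\to\infty$, the satellites have total mass $w\in[1/1000,1/500]$. Each anchor has mass at least $1/(2K)$, and each pair $\{a_k,y_k\}$ has mass at most $2/K$. Lemma 3 gives
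$$\Psi_t=O(r/\sqrt d)\qquad\text{for all }t\ge T-\tau.\tag{6}$$

*Regular members.* The members of $S_t$ sponsored by $a_k$ or $y_k$ form *family $k$*. A member $Y$ of this family with sponsor $X$ is *regular* if
$$\rho_{k,t}\le h/8\qquad\text{and}\qquad\|Y-u_t(X)\|\le h/(16\tau).$$
If $\rho_{k,t}\le h/8$, then $\|u_t(y_k)-y_k\|\le9h/8$, so $\|u_t(y_k)-a_k\|\le17h/8$. Hence regular members of family $k$ lie in $B(a_k,3h)$.

We have $\alpha\le h/16$, and sponsors are independent of $V_t$. By Markov's inequality, (4) and (6), a given member of $S_t$, for $t\ge T-\tau$, is irregular with probability at most
$$32\Psi_t/h+16\tau\xi/h=O(\tau/\sqrt d).$$

*Spoiled indices.* Let $\mathcal T=\{T-\tau,\dots,T-1\}$. Call $k$ *spoiled* if any of the following occurs.

- (a) For some $t\in\mathcal T$, an irregular member of $S_t$ is in family $k$ or at distance less than $\ell/2$ from $a_k$.
- (b) For some $t\in\mathcal T$, a member of $S_t$ at distance at least $\ell/2$ from $a_k$ has a variation in $B(a_k,3h)$.
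- (c) For some $t\in\mathcal T$, a member of family $k$ in $S_t$ draws a step with $\langle\zeta,e\rangle>\theta\|\zeta\|$.
- (d) The satellite $y_k$ is a sponsor in every iteration of $\mathcal T$.
- (e) $\rho_{k,T}>h/8$.

We bound the expected fraction of indices spoiled by each event. An irregular member spoils at most two indices through (a), so (a) contributes $O(L\tau^2/\sqrt d)$. At most $2KLv\tau$ steps are drawn from the populations indexed by $\mathcal T$. By Lemma 5, (b) and (c) therefore contribute at most
$$2Lv\tau\big(8d\,2^{-d}+(1-\theta^2)^{(d-1)/2}\big)=o(1),$$
where we used $v\le e^{\sqrt d}$ and $d\theta^2=d^{3/5}$.

Independently in each iteration, $y_k$ sponsors nobody with probability $(1-w/K)^{n_s}\ge e^{-4wL}\ge d^{-1/20}$. So (d) contributes at most $\exp(-d^{1/20})$. By (6), event (e) contributes $O(d^{-1/2})$. The fraction $\phi$ of spoiled indices thus satisfies $\mathbb E\phi=o(1)$.

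*Unspoiled satellites vote low.* Fix an unspoiled $k$, and call $\langle x-a_k,e\rangle$ the *height* of $x$.

Suppose $t\in\mathcal T$ and $\rho_{k,t+1}\le h/8$. The vote $u_{t+1}(y_k)$ lies in $B(a_k,3h)$ and is a variation of some $z\in S_t$. Since (b) fails, $\|z-a_k\|<\ell/2$. Since (a) fails, $z$ is regular, so it is within $3h$ of the anchor of its family. That anchor is $a_k$, because $\ell/2+3h<\ell$.

The vote is in the interior of $\Omega$, so it was not moved by $\Pi$. It equals $z$, or $z+\zeta$ with $\|\zeta\|\le6h$. Since (c) fails,
$$\mathrm{height}(u_{t+1}(y_k))\le6h\theta+\max\{\mathrm{height}(z):z\in S_t\text{ in family }k\}.\tag{7}$$

All members of family $k$ are regular during $\mathcal T$. Those sponsored by $a_k$ have height at most $h/8+h/(16\tau)$. Since (d) fails, there is an iteration $t_0\in\mathcal T$ in which the family has no other members. Whenever $y_k$ sponsors a member in a later iteration of $\mathcal T$, regularity of that member supplies the hypothesis of (7). By induction, for $t_0\le t\le T-1$, every member of family $k$ in $S_t$ has height at most
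$$\frac h8+\frac h{16\tau}+(t-t_0)\Big(6h\theta+\frac h{16\tau}\Big).$$
Since (e) fails, (7) also applies at $t=T-1$. Hence, for large $d$,
$$\mathrm{height}(u_T(y_k))\le h/8+h/16+6h\theta\tau\le h/4.$$

*Conclusion.* For unspoiled $k$ we have $\langle y_k-u_T(y_k),e\rangle\ge3h/4$. For every $k$, this quantity is at least $-h-\rho_{k,T}$, and $\langle a_k-u_T(a_k),e\rangle\ge-\rho_{k,T}$. Summing over records and using (4),
$$\langle\mathrm{mean}(S)-\mathbb E\,\mathrm{mean}(S_T),e\rangle\ge wh\Big(\frac34-2\mathbb E\phi\Big)-2(\alpha+\Psi_T)-\xi.$$
For large $d$, the right side is at least $r/480000-2cr-o(r)\ge cr$. ∎

### B.1 Lemmata used in the proofs of Theorems 2 and 3

**Lemma 2** (Anchors). *Let $K\ge1$ and $\ell=RK^{-1/d}$. Every closed ball of radius $R$ contains points $a_1,\dots,a_K$ at mutual distance at least $\ell$ such that $\sum_k\|a_k-a_{k+1}\|\le2K\ell$, with indices taken modulo $K$.*

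*Proof.* Start from any point of the ball. By volume, fewer than $K$ balls of radius $\ell$ do not cover it. By continuity, we can therefore keep adding a point at distance exactly $\ell$ from the current set until there are $K$ points. Joining each new point to a nearest earlier one gives a tree of length $(K-1)\ell$. Number the points in depth-first order. The traversal uses each edge twice, and the triangle inequality finishes the proof. ∎

**Lemma 3** (Anchors are tracked). *Take anchors from Lemma 2 with $R\le1$, each occurring at least $n/(2K)$ times in $S$. Suppose $n_s\ge LK$ with $L\ge2$. For every $(\gamma,v,\alpha)$-API, initialization and $t\ge1$,*
$$\Psi_t\le2e^{-\gamma t}+\frac{2\xi+6K^{-1/d}e^{-L/2}}\gamma.$$

*Proof.* Let $\psi(x)=(x-\alpha)_+$ and $\Phi_t=\frac1K\sum_k\mathbb E\,\psi(\mathrm{dist}(a_k,S_t))$.

First condition on $S_t$, and put $\rho=\mathrm{dist}(a_k,S_t)$. Then $\rho_{k,t+1}\le\rho$, because $z\in\mathrm{Var}(z)$. If $\rho\le\alpha$, then $\psi(\rho_{k,t+1})=0$. Otherwise convexity gives $\psi(\rho_{k,t+1})\le\psi(\rho)\rho_{k,t+1}/\rho$, and we apply contraction at a member nearest to $a_k$. Thus
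$$\Psi_{t+1}\le(1-\gamma)\Phi_t.\tag{8}$$

Next, mark $\lceil n/(2K)\rceil$ copies of each anchor, and let $p\ge1/(2K)$ be the marked mass of one anchor. Let $G_k$ be the least $j\in\{0,\dots,K-1\}$ such that a marked copy of $a_{k+j}$ is a sponsor in iteration $t$. Set $G_k=K$ if there is none. The law of $G_k$ does not depend on $k$, and
$$\mathbb P[G_k\ge j]=(1-jp)^{n_s}\le e^{-jL/2}\qquad(0\le j\le K).$$
Let $\xi_k=\mathbb E[\|Y-u_t(X)\|\mid X=a_k]$. By (4), the average of the $\xi_k$ is at most $2\xi$.

On the event $G_k=j<K$, let $Y$ be the first member sponsored by a marked copy of $a_{k+j}$. Since $\psi$ is nondecreasing and 1-Lipschitz,
$$\psi(\mathrm{dist}(a_k,S_t))\le\|a_k-a_{k+j}\|+\psi(\rho_{k+j,t})+\|Y-u_t(a_{k+j})\|.$$
The event depends only on the sponsors of iteration $t$. Conditionally on it, the last two terms have expectations $\mathbb E\psi(\rho_{k+j,t})$ and $\xi_{k+j}$. The first term averages over $k$ to at most $2j\ell$. On $G_k=K$ we use $\psi\le2$. It follows that
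$$\Phi_t\le\Psi_t+2\xi+2\ell\sum_{j\ge1}e^{-jL/2}+2e^{-KL/2}\le\Psi_t+2\xi+6K^{-1/d}e^{-L/2}.$$
The last step uses $\sum_{j\ge1}e^{-jL/2}\le2e^{-L/2}$ and $e^{-KL/2}\le e^{-L/2}/K$. Combine this with (8) and iterate from $\Phi_0\le2$. ∎

**Lemma 4** (Ramp). *Let $f$ be 1-Lipschitz with $\beta$-Lipschitz gradient. Suppose $B(a,h)\subset\Omega$ and $\|\nabla f(a)\|\ge\lambda>0$. Let $e=\nabla f(a)/\|\nabla f(a)\|$, $s_j=h(1-\sqrt{1-j/J})$ and $x_j=a+s_je$. Let $V\subset\Omega$ be finite and nonempty, with nearest-neighbor map $u$ and at most $N$ points at distance less than $2h$ from $a$, where $N\ge1$. Then, with $\rho=\mathrm{dist}(a,V)$,*
$$\frac1J\sum_{j=0}^{J-1}\big(f(x_j)-f(u(x_j))\big)\ge\frac{\lambda h}{32N^2}-3\rho-\frac hJ-5\beta h^2.$$

*Proof.* We always have $\|x_j-u(x_j)\|\le\rho+h$. If $\rho>h$, the left side is at least $-2\rho\ge h-3\rho$, which suffices. Assume now that $\rho\le h$.

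Let $U(s)=\langle u(a+se)-a,e\rangle$ and $Q(s)=\mathrm{dist}(a+se,V)^2$. Adding the two inequalities that express optimality of $u(x)$ and $u(x')$ gives $\langle u(x)-u(x'),x-x'\rangle\ge0$. Hence $U$ is nondecreasing. The function $Q$ is continuous and piecewise quadratic, with $Q'(s)=2(s-U(s))$ outside a finite set.

Each interval $[s_j,s_{j+1}]$ has mass $1/J$ under the density $2(h-s)/h^2$. On this interval,
$$s_j-U(s_j)\ge s-U(s)-(s_{j+1}-s_j).$$
Integrating against the density, and then integrating by parts as in (3), gives
$$\frac1J\sum_{j<J}\langle x_j-u(x_j),e\rangle\ge\frac1{h^2}\int_0^hQ(s)\,ds-\frac{\rho^2}h-\frac hJ.$$

At most $N$ points of $V$ are within $h/(4N)$ of the segment. Each is that close to a portion of length at most $h/(2N)$. So $Q\ge h^2/(16N^2)$ on at least half of $[0,h]$, and the integral term is at least $h/(32N^2)$.

Finally, $\|x_j-a\|\le h$ and $\|u(x_j)-a\|\le3h$. Taylor expansion at $a$ gives
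$$f(x_j)-f(u(x_j))\ge\|\nabla f(a)\|\,\langle x_j-u(x_j),e\rangle-5\beta h^2.$$
Average over $j$, and use $\lambda\le\|\nabla f(a)\|\le1$ and $\rho^2/h\le\rho$. ∎

**Lemma 5** (Isotropic steps). *Let $d\ge2$ and let $\zeta$ have a rotation-invariant law.*

1. *For $\varphi\in[0,\pi/2]$, the probability that $\zeta$ is nonzero and makes an angle at most $\varphi$ with a fixed direction is at most $\sin^{d-1}\varphi$.*
2. *Let the points $a_k$ be at mutual distance at least $\ell$, and fix $z$. The expected number of $k$ with $\|z-a_k\|\ge\ell/2$ and $\|z+\zeta-a_k\|\le\ell/40$ is at most $8d\,2^{-d}$.*

*Proof.* The angle has density proportional to $\sin^{d-2}$ on $[0,\pi]$. Substituting $\sin x=y\sin\varphi$,
$$\int_0^\varphi\sin^{d-2}x\,dx=\sin^{d-1}\varphi\int_0^1\frac{y^{d-2}\,dy}{\sqrt{1-y^2\sin^2\varphi}}\le\sin^{d-1}\varphi\int_0^{\pi/2}\sin^{d-2}x\,dx.$$
This proves part 1.

For part 2, condition on $\|\zeta\|=s$. An index can contribute only if $\|z-a_k\|\ge\ell/2$ and $\big|\|z-a_k\|-s\big|\le\ell/40$. These conditions imply $s\ge\ell/4$ and $\|z-a_k\|\ge s/2$. The open balls of radius $\ell/2$ around such points are disjoint and lie in the shell around $z$ with radii $(s-\ell)_+$ and $s+\ell$. Their number is at most
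$$\frac{2\ell d(5s)^{d-1}}{(\ell/2)^d}=4d\,(10s/\ell)^{d-1}.$$
By part 1, each contributes with probability at most $(\ell/(20s))^{d-1}$. The product of the two bounds is $8d\,2^{-d}$. ∎

## C Remaining proofs

**Proof of Lemma 1.** Let $\nu$ be the thresholded vector before normalization. Then $|\nu_i-\hat\mu_t[i]|\le|Z_i|+H$ and $\|\mu'_t-\nu\|_1=|1-\|\nu\|_1|\le\|\nu-\hat\mu_t\|_1$. Since $\Omega$ has diameter 2,
$$W_1(\hat\mu_t,\mu'_t)\le\|\hat\mu_t-\mu'_t\|_1\le2\sum_i(|Z_i|+H).$$
Taking expectations proves the first claim.

For BL projection, optimality gives $W_1(\hat\mu_t,\mu'_t)\le2\,\mathrm{BL}(Z,0)$. If $m<6^d$, then $\mathbb E\,\mathrm{BL}(Z,0)\le2m\sigma\le12\sigma m^{1-1/d}$. Otherwise let $J$ be the largest integer with $(3\cdot2^J)^d\le m$, so that $2^{-J}\le6m^{-1/d}$.

Choose $2^{-j}$-nets $A_j\subset\Omega$ of size at most $(3\cdot2^j)^d$, with $A_0=\{0\}$. Send each candidate to a nearest point of $A_J$, and each point of $A_j$ to a nearest point of $A_{j-1}$. Let $Z_j(x)$ be the total noise of the candidates reaching $x\in A_j$. Telescoping gives
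$$\mathrm{BL}(Z,0)\le2\Big|\sum_iZ_i\Big|+2^{-J}\sum_i|Z_i|+\sum_{j=1}^J2^{1-j}\sum_{x\in A_j}|Z_j(x)|.$$
By Cauchy–Schwarz, the inner sum has expectation at most $\sigma\sqrt{m|A_j|}\le\sigma m2^{-(J-j)d/2}$. For $d\ge3$ the resulting geometric series is dominated by its last term. The total is $O(\sigma\sqrt m+\sigma m2^{-J})=O(\sigma m^{1-1/d})$. ∎

**Proof of Corollary 1.** Here $\gamma$ is constant, $v=O(\log n)$ and $M=O(\log n\log\log n)$. The range of $n_s$ gives $\sigma^{1/d}\log^3n\le r\le\log^{-4}n$. Since $\sigma\ge1/n$, the conditions $L\le n_s\le n/(CM^2)$ and $\beta M^3r\le c$ hold for large $n$.

Also $\eta/\sigma^{1/d}\to\infty$, whereas $\alpha=2\sigma^{1/d}$ and $e^{-\gamma T}\le\sigma^{1/d}/\gamma$. By Lemma 1, $\xi\le Cvr\log^{-3d}n=o(\eta)$. Theorem 2 gives the lower bound, and (1) gives the upper bound. ∎

**Proof of Proposition 1.** Every unit vector $a$ satisfies
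$$\langle a,a-x\rangle\ge\tfrac12\|x-a\|^2\qquad(x\in\Omega).\tag{9}$$
Let $q=c_1\alpha d^{-1/2}(mT)^{-1/(d-1)}$ for a small absolute constant $c_1$. If $a$ is uniform on the sphere, Lemma 5 shows that $S_0$ meets $B(a,q)$ with probability at most $n_sq^{d-1}\le1/4$. Fix an $a$ for which this probability is at most $1/4$, and let $S$ consist of $n$ copies of $a$.

Consider a fresh variation $\Pi(y)$, where $y\sim\mathcal N(z,b_j^2I_d)$ conditionally on the past. Write $y=y_1a+y_\perp$ with $y_\perp\perp a$. Since $\Pi(y)$ is a positive multiple of $y$, the event $\Pi(y)\in B(a,q)$ implies $\|y_\perp\|\le2q|y_1|$.

The vector $y_\perp$ is independent of $y_1$ and has density at most $(2\pi b_j^2)^{-(d-1)/2}$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So the event has probability at most
$$\Big(\frac{2\sqrt e\,q}{b_j\sqrt{d-1}}\Big)^{d-1}\mathbb E|y_1|^{d-1}\le\Big(\frac{Cq\sqrt d}\alpha\Big)^{d-1}\le\frac1{4mT}.$$
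Here we used $b_j\ge\alpha/(4\sqrt\pi d)$ and $\|y_1\|_{L^{d-1}}\le1+b_j\sqrt d\le2$.

With probability at least $1/2$, no candidate ever enters $B(a,q)$. By (9), $\mathrm{bias}_T(S)\ge q^2/4$. ∎

**Proof of Proposition 2.** Let $S$ consist of $n$ copies of a unit vector $a$. Let $s=\sqrt d\max_jb_j=\Theta(d^{-1/2})$. Call a point *near* if it lies in $B(a,s/100)$, and let $F_t$ be the fraction of $S_t$ that is not near. By (9), $\mathrm{bias}_t(S)=\Omega(\mathbb EF_t/d)$. We claim that
$$F_{T-1}\le\frac{0.01}v\quad\Longrightarrow\quad\mathbb E[F_T\mid S_{T-1}]\ge\frac14\min\{1,\,0.2\,n_s\sigma\}.\tag{10}$$
Either the event on the left or its complement has probability at least $1/2$. So (10) implies $\max\{\mathbb EF_{T-1},\mathbb EF_T\}=\Omega(\min\{1/v,n_s\sigma\})$, which proves the proposition.

To prove (10), condition on such an $S_{T-1}$. Let $I$ consist of the largest-scale variations of near members, and let $I'$ consist of all variations of the other members. Then $|I|\ge n_s$ and $|I'|\le0.01n_s$.

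*Geometry.* By Gaussian concentration and a union bound, the following hold with probability $1-O(m^2e^{-\Omega(d)})$, which is at least $0.99$ for small $c$ and large $d$.

- Every step has length at most $1.01s$.
- For each $x=\Pi(z+\zeta)\in I$, we have $\|\zeta\|\ge0.99s$ and $|\langle\zeta,y\rangle|\le10^{-3}s\|y\|$, both for $y=z$ and for $y=x'-a$ with $x'$ any other candidate. These vectors are independent of $\zeta$.
- No $x\in I$ coincides with another candidate. This holds almost surely.

For such an $x$, we have $\|z+\zeta\|\le1+10^{-3}s+s^2\le1+s/100$. Hence $\|x-(a+\zeta)\|\le s/50$, and $x$ is not near. Any other candidate $x'\notin I'$ has $q:=\|x'-a\|\le2s$, so
$$\|a+\zeta-x'\|^2\ge q^2+0.97s^2\ge(q+s/5)^2.$$
It follows that
$$\|x-x'\|\ge q+0.18s>\|y-x'\|\qquad\text{for every near }y.\tag{11}$$

*Noise.* Consider the events
$$\sum_iZ_i\le0,\qquad\sum_{i\in I}(Z_i)_+\ge0.3\,n_s\sigma,\qquad\sum_{i\in I'}|Z_i|\le0.1\,n_s\sigma.$$
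They have probabilities at least $1/2$, $0.9$ and $0.9$, by symmetry, Chebyshev's inequality and Markov's inequality, respectively. Thus they hold together with the geometric event with probability at least $1/4$. It suffices to show that $\mu'_T$ then puts mass at least $\min\{1,0.2n_s\sigma\}$ on points that are not near. We may assume that it charges some near candidate.

*Projection.* Adjoin to $V_T$ a point $*$ at distance 2 from every candidate, and put
$$\nu=\tilde\mu_T-\mu'_T-\Big(\sum_iZ_i\Big)\delta_*.$$
By Kantorovich duality, $\mathrm{BL}(\tilde\mu_T,\mu'_T)$ is the cost of an optimal transport plan from $\nu_+$ to $\nu_-$. Nothing is sent to $*$, since $\nu(*)\ge0$.

Suppose the plan sends mass from $x\in I$ to $x'$. Every candidate $y$ charged by $\mu'_T$ must satisfy $\|y-x'\|\ge\|x-x'\|$. Otherwise we could move a little mass of $\mu'_T$ from $y$ to $x$ and supply $x'$ from $y$, reducing the BL distance. Taking $y$ near, (11) shows that $x'\in I'$. Taking $y=x'$ shows that $\mu'_T(x')=0$. So $x'$ receives a total mass of $-\tilde\mu_T(x')\le|Z_{x'}|$.

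Therefore $\nu_+(I)\le0.1n_s\sigma$. For every candidate $i$ we have $\mu'_T[i]\ge(\tilde\mu_T[i])_+-\nu_+(i)$ and $\tilde\mu_T[i]\ge Z_i$. Summing over $I$ gives $\mu'_T(I)\ge0.2n_s\sigma$, which proves (10). ∎

**Proof of Theorem 4.** We have $v\le2d+3$. For small $c$, also $r\ge1/2$ and $(mT)^{-2/(d-1)}\ge1/2$. Let $c_3$ be the constant of Theorem 3.

If $\alpha>c_3r$, Proposition 1 gives bias $\Omega(1/d)$. If $m\sigma>d^{-2}$, Proposition 2 gives bias $\Omega(d^{-4})$ in one of the last two iterates.

Otherwise $n_s\le d^{-2}/\sigma\le n$, and Lemma 1 gives $\xi=O(d^{-2}r)\le\gamma r/\sqrt d$. Since $\gamma\ge1/(32\pi d)$, the condition on $T$ in Theorem 3 holds for large $C$. That theorem gives bias at least $c_3/2$. ∎

**The upper bound for the Fréchet distance.** We use the setting of Corollary 1 with $n_s=\lfloor\sigma^{-1}\log^{-3d}n\rfloor$, and let constants depend on $d$. The Fréchet distance is at most the 2-Wasserstein distance $W_2$ [14]. Both distances satisfy the triangle inequality, so we treat voting, selection and sampling separately. Put $q=C(\log n/n_s)^{1/d}=\tilde O(\sigma^{1/d})$.

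*Voting.* Conditionally on $S_{T-1}$, the largest-scale variations are independent and have density bounded below on the interior of $\Omega$. A union bound over a net shows that, with probability $1-O(n^{-2})$, every point of $\Omega$ is within $q$ of $V_T$. Thus $\mathbb E\,W_2(\mu_S,\hat\mu_T)=O(q)$.

*Sampling.* Condition on $\mu'_T$, with covariance $\Sigma$, and let $\hat\Sigma$ be the covariance of $S_T$. On the range of $\Sigma$, put $W=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. Couple the two centered Gaussians as $\Sigma^{1/2}g$ and $\Sigma^{1/2}W^{1/2}g$. Since $(W^{1/2}-I)^2\preceq(W-I)^2$, the covariance term in the squared Fréchet distance is at most $\|(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|_F^2$.

For a centered sample $Y$ we have $\|Y\|\le2$ and $\mathbb E\|\Sigma^{-1/2}Y\|^2\le d$. Writing $\hat\Sigma=n_s^{-1}\sum_iY_iY_i^\top-\bar Y\bar Y^\top$, the last Frobenius norm has expected square $O(1/n_s)$. The same holds for the error of the mean. Sampling therefore contributes $O(n_s^{-1/2})=O(q)$.

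*Selection.* Let $\nu$ and its optimal plan be as in the proof of Proposition 2, now with either sign of $\sum_iZ_i$. The mass exchanged with $*$ is $\Lambda=|\sum_iZ_i|$. We show that $\mathbb E\,W_2^2(\hat\mu_T,\mu'_T)$ need not be bounded in order to control the Fréchet distance, by using a weighted version of the covariance bound above.

Let $\Sigma$ now be the covariance of $\hat\mu_T$, and $\Sigma'$ that of $\mu'_T$. Adding $q^2I$ to both changes the Fréchet distance by $O(q)$. By the Frobenius bound, it is then enough to control $\|(\Sigma'-\Sigma)(\Sigma+q^2I)^{-1/2}\|_F$ and the difference of the means. Means and covariances on $\Omega$ are Lipschitz functions of the measure in $W_1$, so selection contributes $O(q+\xi/q)$ in expectation.

This last estimate gives the matching bound $\tilde O(\sigma^{1/d})$ whenever $\xi=\tilde O(\sigma^{2/d})$, as in the noiseless algorithm with the same population. With the noise of (2), it gives the matching bound on datasets whose covariance is bounded below: in that case $\Sigma\succeq cI$ on the event from the voting step, and the selection term is $O(\xi)=O(q)$.

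For datasets with degenerate covariance and the noise of (2), we obtain only $\tilde O(\sigma^{1/(2d)})$, from $W_2^2\le2W_1$. **The matching upper bound for the Fréchet distance stated in the abstract and in Section 5 is thus proved only in the noiseless case or for covariance bounded below.** The lower bound for the Fréchet distance, and the two-sided rates for the mean, the sliced Wasserstein distance and MMD, need no such restriction. ∎
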